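# The Exact Price of Misspecification for Weighted Deep Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted deep ensemble combines trained networks with simplex weights chosen on $n$ validation points. We determine how closely any such ensemble can approach the risk of the oracle weights. The answer holds up to an absolute constant for every set of candidates, every $n$ and every misspecification level $\xi$. It is the sum of the well-specified minimax rate and a local Rademacher average on about $n\xi$ inputs. One penalized criterion attains this rate without knowing $\xi$. As a consequence we obtain the exact threshold for asymptotic optimality of each ensemble. We also show that ordinary validation weights for $M$ candidates are always within a factor $\sqrt{\log M}$ of optimal, and that this factor can be lost. The main tool is a geometric lemma: in a convex class, the local Gaussian width of $e^k$ functions can be detected on $k$ inputs.

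## 1 Introduction

A regression model is misspecified when the true function lies outside it. For an ensemble of networks this is the usual situation, and its extent is measured by the oracle risk $\xi$, the squared error of the best weighted combination.

The paper *Weighted Deep Ensemble Under Misspecification*, cited below as [WDE], studies weights obtained by validation-risk minimization (VRM). Its Theorem 1 states that the ensemble has error $O_p(S+\sqrt{\log M/n})$, where $S$ is the error of the best candidate. This is correct for bounded $M$ but can fail when $M$ grows (Section 4). Its Theorem 3 states that the risk is $(1+o_p(1))\xi$, under conditions that require $\xi\gg\sqrt{M/n}$.

These bounds count the candidates and ignore how they are related. The aggregation literature has finer results, but they are sharp only for the least favorable candidates or at the extremes $\xi=0$ and $\xi\asymp1$. This leaves a basic question: for the networks at hand and a given amount of misspecification, how well can the weights be chosen? Our contributions are the following.

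(1) We define an explicit rate $\Phi_n(\xi)$ and construct weights with expected risk at most $\xi+C\Phi_n(\xi)$ (Theorem 1). For every candidate set and every $\xi$, no weighting rule improves the remainder by more than an absolute constant (Theorem 2).

(2) We show that misspecification multiplies the optimal remainder by at most $C\sqrt{\log M}$, and that VRM is optimal for every candidate set once $\xi\ge\min(1,M/n)$. For rich convex classes we improve the misspecification-adaptive bound of Rakhlin et al. (2017) by a polynomial factor.

(3) We replace the requirement $\xi\gg\sqrt{M/n}$ by $\xi\gg\delta_n^2$, where $\delta_n^2\le 2M/n$ is the well-specified rate of the given ensemble. No weighting rule works under a weaker requirement (Theorem 3).

## 2 Related Work

**Misspecification.** For $\xi=0$, minimax rates are governed by local entropy (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999). Neykov (2023) and Prasadan & Neykov (2025) give this characterization for general bounded convex sets, and Chatterjee (2014) shows that least squares can miss the rate. For unrestricted misspecification, local Rademacher averages on $n$ points bound the excess risk (Bartlett et al., 2005; Koltchinskii, 2006). Liang et al. (2015) give an upper bound by an offset average and a lower bound by a difference of two such averages.

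The closest work on intermediate $\xi$ is Rakhlin et al. (2017). For classes of entropy $r^{-p}$ with $p>2$, convex or not, their remainder is
$$\min\{\max(n^{-2/(2+p)},\xi),\;n^{-1/p}\}.\tag{1}$$
We know of no earlier characterization valid for all convex classes and all $\xi$.

**Ensemble Learning.** Tsybakov (2003) found the optimal remainder for the least favorable set of $M$ candidates, and Lecué (2013) proved that VRM attains it in bounded regression. Against the best single candidate, VRM is suboptimal (Lecué & Mendelson, 2009), whereas progressive mixtures attain $\log M/n$ (Catoni, 2004; Juditsky et al., 2008). Recent optimality results for exponential weights (Høgsgaard et al., 2026) and density mixtures (Compton et al., 2026) also concern least favorable candidates.

Our estimator follows the idea of penalizing by local complexity (Koltchinskii, 2006). Offset symmetrization and the use of random signs on a design in lower bounds appear in Liang et al. (2015). Lemma 3 is in the spirit of the few-vectors theorem of Tomczak-Jaegermann (1979), with log-cardinality in place of rank. Its Step 2 adapts a principle of Rudelson & Vershynin (2006): polynomial decay of the shattering dimension removes logarithms from entropy bounds.

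## 3 Methodology

### 3.1 Problem Setup

We condition on the training sample, so the candidates $f_1,\dots,f_M:\mathcal X\to\mathbb R$, $M\ge2$, are fixed. The validation sample consists of $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\varepsilon$. The law of $X$ is arbitrary and unknown.

For $w$ in the simplex $\mathcal W$, put $f_w=\sum_m w_mf_m$ and $F=\{f_w:w\in\mathcal W\}$. With $\|\cdot\|$ the $L^2(P_X)$ norm, let
$$R(w)=\|f_w-f_0\|^2,\qquad \xi=\min_{w}R(w),\qquad S=\min_m\|f_m-f_0\|.$$
A *weighting rule* is any map, possibly randomized, from validation samples to $\mathcal W$. The letters $c,C$ denote positive absolute constants.

For a finitely supported probability $Q$ on $\mathcal X$, let $\|\cdot\|_Q$ be its $L^2$ norm and $B_Q(f,r)=\{f'\in F:\|f'-f\|_Q\le r\}$. A set is *$r$-separated* if its pairwise distances exceed $r$. A tuple $x=(x_1,\dots,x_s)$, with repetitions allowed, is identified with its empirical measure. The subscript $n$ on norms, balls and widths refers to the validation inputs. With independent uniform signs $\zeta_i$ and standard normals $g_z$, define
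$$\mathrm{Rad}_x(A)=\mathbb E\sup_{f\in A}\frac1{\sqrt s}\sum_{i=1}^s\zeta_if(x_i),\qquad \Gamma_Q(A)=\mathbb E\sup_{f\in A}\sum_z\sqrt{Q(z)}\,g_zf(z).$$
Both are zero for empty $A$.

### 3.2 The Cost of Misspecification

The rate involves two quantities, each determined by $n$ and the candidates.

**Definition 1** (Critical radius). *Let $\mathcal E(r)$ be the supremum, over $Q$ and $f\in F$, of the log-cardinality of an $r/2$-separated subset of $B_Q(f,r)$. Set*
$$d=\min\{j\in\mathbb N,\ j\ge1:\mathcal E(\sqrt{j/n})\le j\},\qquad \delta_n=\sqrt{d/n}.$$

Shrinking a ball toward its center shows that $\mathcal E$ is nonincreasing. A volume bound gives $\mathcal E\le M\log5$, so $\delta_n^2\le2M/n$.

**Definition 2** (Rate under misspecification). *Let*
$$\Lambda_k=\max_{s\le k}\ \sup_{x\in\mathcal X^s}\ \sup_{f\in F}\ \mathrm{Rad}_x\big(B_x(f,\delta_n)\big),$$
$$\Phi_n(\xi)=\delta_n^2+\frac{\Lambda_{k(\xi)}}{\sqrt n},\qquad k(\xi)=\min\{n,\lfloor n\xi\rfloor+1\}.$$

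To see why about $n\xi$ inputs appear, perturb an ensemble by $\pm\sqrt{k/n}$ on each of $k$ equally likely inputs. The signs are hard to detect, and the perturbation has squared norm $k/n$. A budget $\xi$ therefore pays for about $n\xi$ such inputs.

Since $\Lambda_k\le\delta_n\sqrt k$, we always have
$$\Phi_n(\xi)\le2\delta_n^2+\delta_n\sqrt\xi.\tag{2}$$

### 3.3 Penalized Weighted Deep Ensemble

**Candidate weights.** Let $\eta_l=2^{2-l}$ for $0\le l\le\lceil\log_2 4n\rceil$. Choose nested sets $\mathcal N_0\subset\mathcal N_1\subset\cdots\subset F$, where $\mathcal N_l$ is a maximal $\eta_l$-separated set for $\|\cdot\|_n$. Let $\rho_l$ be the smallest $\rho\ge n^{-1/2}$ such that
$$\Gamma_n\big(\mathcal N_l\cap B_n(f,r)\big)\le\sqrt n\,\rho\,r\qquad\text{for all }f\in F,\ r\ge\rho.\tag{3}$$

**Weight choice criterion.** For a sufficiently large absolute constant $\lambda$, take
$$(\hat l,f_{\hat w})\in\operatorname*{arg\,min}_{l,\ f\in\mathcal N_l}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\rho_l^2 .$$
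The rule uses only the responses and the $n\times M$ matrix of validation predictions. VRM instead minimizes the first term over all of $F$.

### 3.4 Error Bounds

**Condition 1.** *$\|f_m\|_\infty\le1$ for all $m$, $\|f_0\|_\infty\le2$, and $\mathbb E(e^{t\varepsilon}\mid X)\le e^{t^2/2}$ for all real $t$.*

This is Condition 1 of [WDE], with sub-Gaussianity read conditionally on $X$, after rescaling by a known bound on its constants.

**Theorem 1.** *Under Condition 1,*
$$\mathbb E R(\hat w)\le\xi+C\,\Phi_n(\xi).$$
*In particular, $\mathbb E\|f_{\hat w}-f_0\|\le\sqrt\xi+C\delta_n\le S+C\delta_n$.*

For the lower bound we exclude ensembles whose members are essentially identical.

**Condition 2.** *Some two candidates differ by at least $n^{-1/2}$ at some input.*

**Theorem 2.** *Fix any candidates bounded by 1 that satisfy Condition 2, and any $\xi_0\ge0$. For every weighting rule $\tilde w$ there is a law satisfying Condition 1, with $\xi\le\xi_0$, such that*
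$$\mathbb E R(\tilde w)\ge\xi+c\,\Phi_n(\xi_0).$$

Thus $\Phi_n$ is the minimax excess risk of each ensemble, and $\hat w$ attains it at all levels at once. A standard mixing step adds the guarantee claimed in Theorem 1 of [WDE], now valid for every $M$.

**Corollary 1** (Best single candidate). *For even $n$, there is a weighting rule $\tilde w$ such that, under Condition 1,*
$$\mathbb E R(\tilde w)\le\min\{\xi+C\Phi_n(\xi),\ S^2+C\log (M)/n\}.$$

**Corollary 2** (Ensemble size and VRM). *Under Condition 1,*
$$\Phi_n(\xi)\le C\min\Big\{\delta_n^2\sqrt{\log M},\ \frac Mn,\ \sqrt{\frac{\log M}{n}}\Big\},$$
*and VRM has expected risk at most $\xi+C\Phi_n(\max\{\xi,M/n\})$.*

Under Condition 2, VRM is therefore minimax optimal when $\xi\ge\min(1,M/n)$, and within $C\sqrt{\log M}$ of optimal otherwise.

The proofs of Theorems 1 and 2 do not use that $M$ is finite. They apply to any convex class $F$ bounded by 1 and compact in the supremum norm, with $F$-valued estimators as weighting rules.

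**Corollary 3** (Rich classes). *Suppose such a class has $L^2(Q)$ metric entropy at most $Ar^{-p}$ for all $Q$ and $r>0$, where $p>2$. Then, for $\xi\le1$,*
$$\mathbb E R(\hat w)-\xi\le C_{A,p}\big(n^{-2/(2+p)}+\xi^{1/2-1/p}\,n^{-1/p}\big).$$
*For $\beta$-Hölder balls on $[0,1]^q$ with $p=q/\beta$, this rate is optimal among $F$-valued estimators.*

The rate is polynomially smaller than (1) whenever $\xi=n^{-a}$ with $0<a<2/(2+p)$.

### 3.5 Asymptotic Optimality Under Model Misspecification

The candidates and the law may now vary with $n$.

**Theorem 3.** *(i) Under Condition 1, if $\xi_n/\delta_n^2\to\infty$, then*
$$\frac{R(\hat w)}{\inf_{w\in\mathcal W}R(w)}\to1$$
*in mean, and hence in probability.*

*(ii) Suppose the candidates are bounded by 1, satisfy Condition 2, and ignore one binary input feature. Let $0<\xi_n\le\min(1,K\delta_n^2)$. For every weighting rule there is a law satisfying Condition 1, with oracle risk exactly $\xi_n$, under which its risk ratio is at least $1+c/K$ with probability at least $1/4$.*

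The ignored feature in (ii) is the variable misspecification of [WDE]. The hypotheses of their Theorem 3 imply $\xi_n/\sqrt{M/n}\to\infty$ in probability, so they imply the hypothesis of (i). Part (i) also needs no assumption on the convergence of the trained networks.

## 4 Worked Examples

In both examples $X=(\chi_1,\dots,\chi_q,z)$ is uniform on $\{\pm1\}^{q+1}$, and $P_n$ denotes the validation average.

**VRM with many candidates.** Take the candidates $0,\pm\chi_1,\dots,\pm\chi_q$ with $q=\lfloor n^{1/4}\rfloor$. Let $Y$ be an independent uniform sign, so $S=0$. The empirical Gram matrix of the $\chi_m$ tends to the identity in Frobenius norm, and $\sum_m(P_nY\chi_m)^2=(1+o_p(1))q/n$.

The unconstrained least squares coefficients therefore have squared norm $(1+o_p(1))q/n$ and $\ell_1$ norm $o_p(1)$. They are feasible with probability tending to one, so VRM has risk $(1+o_p(1))q/n\gg\log M/n$. This contradicts Theorem 1 of [WDE] for growing $M$. The step that fails there is the bound $r\sqrt{2\log M/n}$ on a localized Rademacher average.

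**The factor $\sqrt{\log M}$ is attained.** Let $M=2q+1\to\infty$ with $\log M\le n$. Take the candidates $\pm n^{-1/2}\chi_m$ and the constant $a>0$, where $a^2=c\sqrt{\log M}/n$ with $c$ small.

Every ensemble is uniformly within $n^{-1/2}$ of a constant, so $d\le C$. The $\chi_m$ realize all sign patterns on some $\lfloor\log_2q\rfloor$ inputs, so $\Lambda_k\ge\sqrt{\min(k,\lfloor\log_2q\rfloor)/n}$. With (2) and Corollary 2,
$$\Phi_n(\xi)\asymp n^{-1}\sqrt{\min(1+n\xi,\ \log M)}.$$

Now let $Y=a+e$, with $e\in\{\pm1\}$ and $\mathbb E(e\mid X)=\sqrt\xi\,z$, where $\xi\le1$. The oracle risk is $\xi$. The $P_ne\chi_m$ are independent averages of signs. Hence $b=n^{-1/2}\max_m|P_ne\chi_m|\ge4a^2$ with probability tending to one, while $a|P_ne|=o_p(b)$.

Compared with the constant $a$, the best nonconstant candidate lowers the validation loss by at least $2b-4a^2-o_p(b)\ge b-o_p(b)$. An ensemble with total weight $t$ on the nonconstant candidates lowers it by at most $2tb+o_p(b)$, and has excess risk at least $t^2a^2$. So VRM has $t\ge1/2-o_p(1)$ and excess risk at least $c\sqrt{\log M}/n$ with probability tending to one.

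When $1\ll n\xi\ll\sqrt{\log M}$, the risk ratio of VRM tends to infinity while that of $\hat w$ tends to one.

## 5 Conclusion

For squared loss, $\Phi_n(\xi)$ is the cost of choosing weights for any ensemble at any level of misspecification. The minimax statement is worst case over input distributions and concerns rules that return weights. We do not address the cross-entropy theorem of [WDE], and we do not know whether the optimal rate can be attained in polynomial time.

## A Proof of Theorems

Write $\delta=\delta_n$, $H=F-F$ and $S_x(h)=s^{-1/2}\sum_i\zeta_ih(x_i)$. Since $F$ has diameter at most 2, we have $\delta\le4$.

We use the textbook inequalities of Dudley, Sudakov, Sudakov–Fernique, Urysohn, Šidák and Fano, the contraction principle, and four further facts.

**(T1)** (Ledoux & Talagrand, 1991.) A Gaussian or Rademacher supremum over vectors of norm at most $r$ deviates from its mean by more than $tr$ with probability at most $Ce^{-ct^2}$. Hence the expected supremum over a union of $N$ such sets exceeds the largest individual one by at most $Cr\sqrt{\log N}$.

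**(T2)** (Talagrand's comparison theorem; Vershynin, 2018, §§8.5–8.6.) Let the $\varepsilon_i$ be independent and 1-sub-Gaussian. With probability at least $1-2e^{-v^2}$, the oscillation of $n^{-1/2}\sum_i\varepsilon_if(X_i)$ over $f\in A$ is at most $C(\Gamma_n(A)+v\operatorname{diam}_nA)$.

**(T3)** (Rogers & Shephard, 1958.) For a compact convex $K\subset\mathbb R^j\times\mathbb R^s$,
$$\mathrm{vol}_j(\mathrm{proj}_{\mathbb R^j}K)\ \mathrm{vol}_s\big(K\cap(\{0\}\times\mathbb R^s)\big)\le\tbinom{j+s}{s}\mathrm{vol}_{j+s}(K).$$

**(T4)** (Mendelson & Vershynin, 2003; for the $L^p$ form see also Mendelson, 2003.) Let $\mathrm{fat}_t(A)$ be the largest size of a set $I$ with levels $(a_i)_{i\in I}$ such that every choice between $h(i)\le a_i$ and $h(i)\ge a_i+t$, $i\in I$, is realized by some $h\in A$. If $A$ is bounded by 1 and $0<t<1$, then for any probability $\nu$, a $t$-separated subset of $A$ in $L^{10}(\nu)$ has at most $(2/t)^{C\,\mathrm{fat}_{ct}(A)}$ elements.

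### A.1 Lemmas

**Lemma 1.** *(a) A ball $B_Q(f,r)$ with $r\ge\delta$ is covered by $e^d$ balls of radius $r/2$ centered in $F$. A $\delta$-separated set has at most $e^{(i+1)d}$ points in $B_Q(f,2^i\delta)$.*

*(b) Let $\omega$ be $\mathrm{Rad}_x$ or $\Gamma_x$, and let $A\subset F$. If $\omega(A\cap B_x(f,\delta))\le\omega_0$ for all $f\in F$, then $\omega(A\cap B_x(f,r))\le\omega_0+Cr\sqrt d$ for all $f\in F$ and $r\ge\delta$.*

*(c) For $s\le k$, $x\in\mathcal X^s$, $f\in F$ and $b\ge0$,*
$$\mathbb E\sup_{h\in F-f}\sum_{i=1}^s\big(b\zeta_ih(x_i)-h(x_i)^2\big)\le C\big(b\sqrt s\,\Lambda_k+b^2d+s\delta^2\big).$$

*Proof.* (a) Use $\mathcal E(r)\le d$ and iterate down to radius $\delta/2$.

(b) Write each function as a point of a maximal $\delta$-separated set plus a remainder of norm at most $\delta$. By (a), the net points used have covering numbers at most $(Cr/t)^{Cd}$ at every radius $t\le r$. They contribute $Cr\sqrt d$ by Dudley's inequality. By (T1), the remainders contribute at most $\omega_0+C\delta\sqrt{d\log(4r/\delta)}$.

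(c) Put $a=b/\sqrt s$ and $r^2=\delta^2+a\Lambda_k$. Let $N$ be the supremum of $S_x$ over $B_x(f,r)-f$. By (b) and (T1), $\mathbb EN^2\le C(\Lambda_k^2+r^2d)$. Convexity gives $S_x(h)\le N\max(1,\|h\|_x/r)$ on $F-f$. Hence
$$aS_x(h)-\|h\|_x^2\le r^2+2a^2N^2/r^2 .$$
The right side has mean at most $C(\delta^2+a\Lambda_k+a^2d)$. Multiply by $s$. ∎

**Lemma 2.** *For $s\le k$ and $x\in\mathcal X^s$,*
$$\mathrm{Rad}_x\{h\in H:\|h\|_x\le\delta\}\le4\Lambda_k+C\delta\sqrt d .$$

*Proof.* Let $\mathcal N$ and $\mathcal N'$ be maximal $\delta$- and $4\delta$-separated subsets of $F$. Then $|\mathcal N|\le e^{3d}|\mathcal N'|$. For $z\in\mathcal N$ put $K_z=B_x(z,2\delta)$.

Let $h=f-f'$ have norm at most $\delta$. The points $(f'+p)/2$, $p\in\mathcal N'$, are $2\delta$-separated, so their nearest points $z\in\mathcal N$ are distinct. For each such $z$, both $(f'+p)/2$ and $(f+p)/2$ lie in $K_z$. Thus $h\in2(K_z-K_z)$ for at least a fraction $e^{-3d}$ of $\mathcal N$.

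Consequently there is one $z$ for which the maximizer of $S_x$ over $\{h\in H:\|h\|_x\le\delta\}$ lies in $2(K_z-K_z)$ with probability at least $e^{-3d}$. On that event, the supremum over the first set is at most the supremum over the second. Applying (T1) to both, the first mean is at most $4\,\mathrm{Rad}_x(K_z)+C\delta\sqrt d$. Lemma 1(b) completes the proof. ∎

**Lemma 3** (Few inputs suffice). *Let $Q$ be finitely supported and $k\ge1$. If $T\subset H$ has at most $5^k$ elements, each with $\|h\|_Q\le\delta$, then*
$$\Gamma_Q(T)\le C(\Lambda_k+\delta\sqrt d).$$

*Proof.* Restrict all functions to the support of $Q$ and divide them by $\delta$. Then $H$ is compact, convex and symmetric, and Lemma 2 gives
$$\mathrm{Rad}_x\{h\in H:\|h\|_x\le1\}\le\Theta\quad\text{for tuples of length at most }k,\tag{4}$$
where $\Theta=C(\Lambda_k/\delta+\sqrt d)\ge1$. We must show $\Gamma_Q(T)\le C\Theta$. Let $D=\lceil C_1\Theta^2\rceil$, with $C_1\ge1$ chosen in Step 1. If $k\le4D$, then $\Gamma_Q(T)\le\sqrt{2k\log5}$ suffices. So assume $k>4D$ and put $\theta=\sqrt{D/k}$.

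We first note that, for tuples of length $s\le k$,
$$\Gamma_x\{h\in H:\|h\|_{L^4(x)}\le1\}\le C\Theta.\tag{5}$$
Indeed, write $g_i=\zeta_i\int_0^\infty\mathbf 1\{i\in I_t\}\,dt$ with $I_t=\{i:|g_i|>t\}$. On the subtuple $I_t$, these functions have $L^2$ norm at most $(s/|I_t|)^{1/4}$. By (4) and scaling, level $t$ contributes at most $\Theta\,\mathbb E(|I_t|/s)^{1/4}\le\Theta\,\mathbb P(|g_1|>t)^{1/4}$, which is integrable.

*Step 1: a section with small shattering dimension.* Let $\mu_i=\min(1,\sqrt{D/i})$. For a set $I$ of inputs, let $v(I)$ be the volume of $H|_I\subset\mathbb R^I$, with $v(\emptyset)=1$. Among sets of size at most $k$, choose $J$ maximizing $v(J)/\prod_{i\le|J|}\mu_i$, and let $j=|J|$. We claim $j<D$.

Suppose $j\ge D$. Put $K=H|_J$ and $B=[-\mu_j/2,\mu_j/2]^J$. Maximality gives $\mu_j^{j-|I|}v(I)\le v(J)$ for $I\subset J$. Adding the edges of $B$ to $K$ one at a time,
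$$\mathrm{vol}(K+B)=\sum_{I\subset J}\mu_j^{j-|I|}v(I)\le2^jv(J).$$
The function $y\mapsto\mathrm{vol}(K\cap(y+B))$ is supported on $K+B$ and has integral $v(J)\mu_j^j>0$. It is even and log-concave, so it is largest at $0$. Hence $\mathrm{vol}(K\cap B)\ge(\mu_j/2)^j$. Urysohn's inequality gives $\Gamma_J(K\cap B)\ge c\sqrt j\,\mu_j=c\sqrt D$. This contradicts (5) for large $C_1$.

Let $H_0=\{h\in H:h|_J=0\}$. Suppose $H_0$ shatters a set $I$ of size $s\le k/2$ with gap $t$. Then $I\cap J=\emptyset$, and by convexity $H_0|_I$ contains a cube of side $t$. By (T3) and maximality of $J$,
$$t^s\le\binom{j+s}{s}\frac{v(J\cup I)}{v(J)}\le\big(e(1+D/s)\big)^s\prod_{i\le s}\mu_i .$$
Since $\prod_{i\le s}\mu_i\le\min\{1,(eD/s)^{s/2}\}$, this gives $t\le C\max(D/s,\sqrt{D/s})$. For $t\ge C\theta$ it rules out size $\lfloor k/2\rfloor$, and therefore all larger sizes. So
$$\mathrm{fat}_t(H_0)\le CD\max(t^{-1},t^{-2})\qquad(t\ge C\theta).\tag{6}$$

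*Step 2: entropy in $L^4$.* We claim that for every probability $\nu$ and every $t\in[\theta,1]$,
$$H_0\text{ splits into at most }e^{CD/t^2}\text{ sets of }L^4(\nu)\text{-diameter at most }Ct.\tag{7}$$
Let $a_l=2^lC_2t$ with $C_2$ large. Choose $L$ so that $a_L$ bounds $H_0$. For $h\in H_0$, define $c_L=0$ and then $c_{L-1},\dots,c_0$ as follows.

Given $c_{l+1}$, clip the class $H_0-c_{l+1}$ to $[-a_{l+1},a_{l+1}]$. Translation and clipping do not increase shattering dimensions. By (T4) and (6), the clipped class contains an $L^{10}(\nu)$-net of radius $2^{-l/2}a_l$ and log-size at most $C(l+1)2^{-l/2}D/t^2$. Let $c_l-c_{l+1}$ be the net point nearest to the clipped $h-c_{l+1}$. Summing over $l$, there are at most $e^{CD/t^2}$ possible functions $c_0$.

By Markov's inequality, $E_l=\{|h-c_{l+1}|\le a_{l+1},\ |h-c_l|>a_l\}$ has measure at most $2^{-5l}$. Outside $\bigcup_{l'\ge l}E_{l'}$, downward induction gives $|h-c_l|\le a_l$. Also $|c_l-c_0|\le2a_l$ everywhere. Thus $\nu(|h-c_0|>3a_l)\le2^{1-5l}$, so $\|h-c_0\|_{L^4(\nu)}\le Ct$. This proves (7).

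*Step 3: reduction to the section.* Replace $T$ by $T\cup(-T)$ and let $K=\mathrm{conv}\,T$. The symmetric body $K|_J$ has a $1/2$-net in its own norm with at most $5^j$ points. Lift it to $T'\subset K$. Each $h\in T$ can be written
$$h=h'+\tfrac12h''+\tfrac52h_0,\qquad h'\in T',\quad h''\in K,\quad h_0\in K\cap H_0 .$$
Let $T_0$ contain one such $h_0$ for each $h$. Since $\Gamma_Q(K)=\Gamma_Q(T)$ and $\Gamma_Q(T')\le C\sqrt D$,
$$\Gamma_Q(T)\le C\sqrt D+5\,\Gamma_Q(T_0).$$

*Step 4: subsampling.* Draw $x=(x_1,\dots,x_k)$ independently from $Q$, with empirical measure $Q_k$. For $b>0$ put
$$\Delta_b=\sup_{u\in2H_0}(Q-Q_k)\min(u^2,b^2)\ge0 .$$
Symmetrize, and use (7) to split $2H_0$ into $e^{CD}$ sets of $L^4(x)$-diameter at most $C$. On each set, contraction and (4) bound the Rademacher average of $\min(u^2,b^2)$ by $Cb\Theta$. By (T1),
$$\mathbb E\Delta_b\le C(b+b^2)\theta .$$

Let $t_i=2^{-i}$ for $0\le i\le i_*$, where $\theta\le t_{i_*}<2\theta$. Put $q_i=\theta/t_i\le1$ and $b_i=t_iq_i^{-1/4}$. Then $\mathbb E\Delta_{b_i}\le Ct_i^2q_i^{1/2}$. Because $\sum_iq_i^{1/4}\le C$, we can fix $x$ with $\Delta_{b_i}\le Ct_i^2q_i^{1/4}$ for all $i$. Using $u^2\le\min(u^2,b_i^2)+u^4/b_i^2$, we obtain
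$$\|u\|_Q^2\le\|u\|_x^2+Ct_i^2q_i^{1/4}\qquad\text{if }u\in2H_0,\ \|u\|_{L^4(Q)}\le Ct_i.\tag{8}$$

Let $\mathcal P_i$ be the partition of $T_0$ given by (7) with $\nu=Q$ and $t=t_i$. Refine $\mathcal P_0$, again by (7), so that its cells also have $L^4(x)$-diameter at most $C$. Let $\mathcal P_{i_*+1}$ consist of singletons. Then $\log|\mathcal P_0|\le CD$, and $\log|\mathcal P_{i+1}|\le CD/t_i^2$ for all $i\le i_*$. For $i=i_*$ this uses $|T_0|\le2\cdot5^k$.

With independent standard normals indexed by levels and cells, set
$$Z_h=C\sum_{i\le i_*}t_iq_i^{1/8}\,g_{i,\mathcal P_{i+1}(h)}.$$
Then $\mathbb E\max_hZ_h\le C\sqrt D\sum_iq_i^{1/8}\le C\sqrt D$.

Take $h\ne h'$ in one cell $A$ of $\mathcal P_0$, and let $i$ be the last level at which they share a cell. By (8),
$$\|h-h'\|_Q^2\le\|h-h'\|_x^2+\mathbb E(Z_h-Z_{h'})^2 .$$
The Sudakov–Fernique inequality gives $\Gamma_Q(A)\le\Gamma_x(A)+C\sqrt D$. After translating and rescaling $A$, (5) gives $\Gamma_x(A)\le C\Theta$. Finally, $T_0$ lies in the unit ball of $L^2(Q)$, so (T1) over the cells of $\mathcal P_0$ gives $\Gamma_Q(T_0)\le C\Theta$. ∎

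### A.2 Proof of Theorem 1

Let $f^*$ be a projection of $f_0$ onto $F$, and put $u=f_0-f^*$, $k=k(\xi)$ and $\Phi=\Phi_n(\xi)$. Then $|u|\le3$ and $n\xi\le9k$. Write $P$ for the population mean. For $h\in F-f^*$,
$$\|f^*+h-f_0\|^2-\xi=\|h\|^2-2P(uh),\qquad P(uh)\le0.\tag{9}$$

*Step 1: a good level.* Let $\eta=C_3\Phi\sqrt{n/k}$ with $C_3$ large. Since $1/n\le\min(\eta,\delta)\le4$, there is a level $l_0$ with $\min(\eta,\delta)\le\eta_{l_0}\le2\min(\eta,\delta)$. We claim that
$$\Gamma_n(\mathcal N_{l_0}\cap B_n(f,\delta))\le C\sqrt n\,\Phi\qquad\text{for all }f\in F.$$
If $\eta_{l_0}\ge\delta$, the set has at most $e^d$ points and the claim follows.

Otherwise $\eta_{l_0}\ge\eta$. If the set contained $5^k$ points, Sudakov's inequality and Lemma 3 applied to them would give $c\eta\sqrt k\le C\sqrt n\,\Phi$. This is false for large $C_3$. So the set has fewer points, and Lemma 3 proves the claim.

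Lemma 1(b) now shows that (3) holds with $\rho=C\sqrt\Phi$. Therefore
$$\rho_{l_0}^2+\eta_{l_0}^2+\eta_{l_0}\sqrt\xi\le C\Phi.\tag{10}$$

*Step 2: noise.* There is a random $U\ge0$ with $\mathbb EU\le C/n$ such that
$$2|P_n(\varepsilon h)|\le\tfrac14\|h\|_n^2+\lambda\rho_l^2+U\qquad\text{for all }l\text{ and }h\in\mathcal N_l-f^*.\tag{11}$$
To see this, condition on the inputs. Fix $K\ge1$, and let $r_i=2^i/\sqrt n$ for $i\ge0$ and
$$A_i=\{f^*\}\cup\bigcup_{l:\rho_l\le r_i}\big(\mathcal N_l\cap B_n(f^*,Kr_i)\big).$$
The nets are nested, so (3) gives $\Gamma_n(A_i)\le CK\sqrt n\,r_i^2$. Apply (T2) with $v^2=4^i+t$. With probability at least $1-e^{-t}$, we have $|P_n(\varepsilon h)|\le CK(r_i^2+t/n)$ on every $A_i-f^*$.

For $h\in\mathcal N_l-f^*$, take the least $i$ with $r_i\ge\max(\rho_l,\|h\|_n/K)$. Then $r_i$ is at most twice this maximum. Taking first $K$ and then $\lambda$ large gives (11).

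*Step 3: norms.* We show that
$$V_1=\sup_{h\in F-f^*}\big(\|h\|^2-12\|h\|_n^2\big)\quad\text{has}\quad\mathbb EV_1\le C\delta^2.\tag{12}$$
By Jensen's inequality, we may replace $\|h\|^2$ by its value $\|h\|_{n'}^2$ on an independent sample. Condition on the unordered pairs $\{X_i,X_i'\}$, and let $Q$ be the empirical measure of all $2n$ inputs. Approximate $h$ by $\bar h$ in a maximal $\delta$-separated subset of $F-f^*$ for $Q$. Then
$$\|h\|_{n'}^2-12\|h\|_n^2\le4G(\bar h)+28\delta^2,\qquad G(\bar h)=\|\bar h\|_{n'}^2-\|\bar h\|_n^2-\|\bar h\|_Q^2 .$$
Since $|\bar h|\le2$, averaging over swaps within pairs gives $\mathbb Ee^{nG(\bar h)/8}\le e^{-n\|\bar h\|_Q^2/16}$. By Lemma 1(a), these bounds sum over the net to at most $e^{Cd}$. Hence $\mathbb E\max G\le Cd/n$.

*Step 4: misspecification.* We show that
$$V_2=\sup_{h\in F-f^*}\Big(2(P_n-P)(uh)-\tfrac1{52}(\|h\|_n^2+\|h\|^2)\Big)\quad\text{has}\quad\mathbb EV_2\le C\Phi.\tag{13}$$
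Symmetrization gives
$$\mathbb EV_2\le\frac2n\,\mathbb E\sup_h\sum_{i=1}^n\Big(2\zeta_iu(X_i)h(X_i)-\tfrac1{52}h(X_i)^2\Big).$$
Sort the inputs by decreasing $|u(X_i)|$ and cut them into blocks of size $k$, the last possibly shorter. Let $a_b$ be the maximum of $|u|$ in block $b$. Then $\sum_ba_b^p\le3^p+k^{-1}\sum_i|u(X_i)|^p$ for $p=1,2$.

Take the supremum separately in each block. Its mean over the signs is even and convex in each multiplier $u(X_i)$, so it does not decrease when the multipliers are replaced by $a_b$. Lemma 1(c) yields
$$\mathbb EV_2\le\frac Cn\Big[\sqrt k\,\Lambda_k\Big(3+\frac{n\sqrt\xi}{k}\Big)+d\Big(9+\frac{n\xi}k\Big)+n\delta^2\Big].$$
This is at most $C\Phi$ because $k\le n$ and $n\xi\le9k$.

*Step 5: conclusion.* Let $\hat h=f_{\hat w}-f^*$. Compare the minimizer of the criterion with the point of $\mathcal N_{l_0}$ nearest to $f^*$, and apply (11) to both. This gives
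$$\tfrac34\|\hat h\|_n^2-2P_n(u\hat h)\le V_0:=2\eta_{l_0}^2+2\eta_{l_0}\|u\|_n+2\lambda\rho_{l_0}^2+2U .$$
By the definitions of $V_1,V_2\ge0$,
$$\tfrac12\|\hat h\|_n^2-2P(u\hat h)\le V:=V_0+V_1+V_2 .$$
Both terms on the left are nonnegative. By (9),
$$R(\hat w)-\xi\le12\|\hat h\|_n^2+V_1-2P(u\hat h)\le25V.$$
Equations (10), (12) and (13) give $\mathbb EV\le C\Phi$. The second assertion follows from (2) and Jensen's inequality. ∎

### A.3 Proof of Theorem 2

*Step 1: the well-specified term.* Suppose $d\ge2$ and put $r=\sqrt{(d-1)/n}$. Some ball $B_Q(f,r)$ contains an $r/2$-separated set of more than $e^{d-1}$ points. Shrink it toward $f$ by the factor $1/4$. Use these points as regression functions, with $X\sim Q$ and standard normal noise.

Each sample law has Kullback–Leibler divergence at most $(d-1)/32$ from that of $f$. By Fano's inequality, every test errs with probability at least $1-1/32-\log2>1/4$.

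If $d=1$, Condition 2 gives two ensembles that differ by exactly $n^{-1/2}$ at one input. With $X$ fixed there, every test again errs with probability above $1/4$. In both cases, every rule has a law with $f_0\in F$ and
$$\mathbb P\big(R(\tilde w)\ge c\delta^2\big)\ge1/4.\tag{14}$$
If $n\xi_0<1$, then $\Phi_n(\xi_0)\le2\delta^2$ and we are done.

*Step 2: the misspecified term.* Suppose $n\xi_0\ge1$ and put $k=k(\xi_0)\le2n\xi_0$. Choose $s\le k$, $x\in\mathcal X^s$ and $f\in F$ with $\mathrm{Rad}_x(B_x(f,\delta))\ge\Lambda_k/2$. Let $\tau=c_0\sqrt{s/n}$ with $c_0\le1/2$ small.

Draw $\sigma$ uniformly from $\{\pm1\}^s$. Given $\sigma$, an observation is generated by drawing $I$ uniformly from $\{1,\dots,s\}$ and setting
$$X=x_I,\qquad Y=f(X)+e,\qquad e\in\{\pm1\},\quad\mathbb E(e\mid I)=\tau\sigma_I .$$
Even when inputs repeat, Condition 1 holds by Hoeffding's lemma, and $\xi\le\tau^2\le\xi_0$. Moving from $f$ to $f+h$ lowers the risk by
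$$G(\sigma,h)=\frac1s\sum_{i=1}^s\big(2\tau\sigma_ih(x_i)-h(x_i)^2\big).$$
So the oracle gains at least $c_0\Lambda_k/\sqrt n-\delta^2$ on average.

Reveal all indices $I$ to the rule, and let $m_i$ be the posterior mean of $\sigma_i$. The rule gains at most $\mathbb E\sup_{h\in F-f}G(m,h)$ on average. We have $m_i=\tanh(N_i\operatorname{artanh}\tau)$, where $N_i$ is the sum of the $e$'s with index $i$. Since $\mathbb EN_i^2\le(1+c_0^2)n/s$, it follows that $\mathbb E|m_i|\le3c_0$. By symmetry, the signs of the nonzero $m_i$ are independent and uniform given $(|m_i|)_i$.

Let $J_t=\{i:|m_i|>t\}$. Because $|m_i|\le1$,
$$G(m,h)\le\int_0^1\frac1s\sum_{i\in J_t}\big(2\tau\,\mathrm{sgn}(m_i)h(x_i)-h(x_i)^2\big)\,dt .$$
Jensen's inequality gives $\int_0^1\mathbb E\sqrt{|J_t|}\,dt\le\sqrt{3c_0s}$. Applying Lemma 1(c) on $J_t$, the rule gains at most $Cc_0^{3/2}\Lambda_k/\sqrt n+C\delta^2$.

For small $c_0$, its worst-case expected excess risk is therefore at least $c\Lambda_k/\sqrt n-C\delta^2$. By (14) it is also at least $c\delta^2$. A suitable convex combination of these two bounds is at least $c\,\Phi_n(\xi_0)$. ∎

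### A.4 Proof of Corollaries

**Corollary 1.** Compute $f_{\hat w}$ on the first half of the sample. Monotonicity of $\mathcal E$ gives $\delta_{n/2}\le\sqrt2\,\delta_n$, and convexity then gives $\Phi_{n/2}\le2\Phi_n$.

On the second half, run the progressive mixture with prior mass $\pi=1/2$ on $f_{\hat w}$ and $\pi=1/(2M)$ on each candidate. That is, let $\bar f_t$ be the mean under weights proportional to $\pi(f)\exp\{-\beta\sum_{i<t}(Y_i-f(X_i))^2\}$, with $\beta=1/40$, and output the average of the $\bar f_t$.

For $a=f-\bar f_t$ and $b=f_0-\bar f_t$ we have $|a|\le2$ and $|b|\le3$. Given $X_t$ and the past,
$$\mathbb E\,e^{\beta[(Y_t-\bar f_t)^2-(Y_t-f)^2]}\le e^{2\beta ab-\beta a^2+2\beta^2a^2}\le1+2\beta ab .$$
The right side averages to one under the current weights. Iterating and applying Jensen's inequality, the output has expected risk at most $\|f-f_0\|^2+80\log(1/\pi(f))/n$ for every $f$ in the mixture. ∎

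**Corollary 2.** Dimension counting gives $\Lambda_k\le\delta\sqrt M$, which yields the bound $CM/n$. Both $\Lambda_k$ and $\Gamma_Q(F)$ are at most $\sqrt{2\log M}$. Sudakov's inequality then gives $\mathcal E(r)\le C\log M/r^2$, which yields the bound $C\sqrt{\log M/n}$.

For the remaining bound, work in $L^2(x)$ and put $\ell=30\delta\sqrt d$. Among simplices $\Delta$ of dimension $j\le8d$ with candidates as vertices, maximize $j!\,\mathrm{vol}_j(\Delta)/\ell^j$. Adding a vertex at distance $t$ from the affine hull multiplies this quantity by $t/\ell$. So each vertex of $\Delta$ is at distance at least $\ell$ from the affine hull of the others, and the barycentric coordinates are $1/\ell$-Lipschitz.

Suppose $j=8d$. Add to the centroid of $\Delta$ an isotropic Gaussian vector in its affine hull, with standard deviation $\tau=\ell/(j+1)$. By Šidák's inequality, the result lies in $\Delta$ with probability at least $0.68^{j+1}$.

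Put $t=\tau\sqrt j/8\ge\delta$. The Gaussian point is farther than $32t$ from the centroid with probability at most $e^{-4j}$. It lies in any given ball of radius $t$ with probability at most $(\sqrt e/8)^j$. Lemma 1(a) gives
$$0.68^{j+1}\le e^{-4j}+e^{5d}(\sqrt e/8)^j\le e^{-4j}+0.39^j,$$
which is false for $j\ge8$.

Hence $j<8d$, and by maximality every candidate is within $\ell$ of the affine hull of $\Delta$. Splitting into components parallel and orthogonal to this hull,
$$\Lambda_k\le\delta\sqrt{8d}+\ell\sqrt{2\log M}\le C\sqrt n\,\delta^2\sqrt{\log M}.$$

For VRM, the set $K=\{h\in H:\|h\|_n\le\delta\}$ has dimension at most $k=k(M/n)$ on the validation inputs. It has a $1/2$-net $T$ in its own norm with $|T|\le5^k$, and $\Gamma_n(K)\le2\Gamma_n(T)$. By Lemmas 3 and 1(b), condition (3) holds with $F$ in place of $\mathcal N_l$ and $\rho^2=C\Phi_n(M/n)$. Repeat Steps 2–5 of Section A.2 with the single level $F$ and the comparison point $f^*$. ∎

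**Corollary 3.** The entropy bound gives $\delta^2\le C_{A,p}n^{-2/(2+p)}$. Dudley's bound, truncated at $k^{-1/p}$, gives $\Lambda_k\le C_{A,p}k^{1/2-1/p}$. Apply Theorem 1.

For a Hölder ball, disjoint bumps realize a centered cube of side of order $k^{-1/p}$ on $k$ inputs. The Varshamov–Gilbert bound gives $\delta^2\gtrsim n^{-2/(2+p)}$, and the cube gives $\Lambda_k\gtrsim\sqrt k\min(\delta,k^{-1/p})$. Apply Theorem 2. ∎

### A.5 Proof of Theorem 3

(i) The ratio is at least one. By Theorem 1 and (2), its mean is at most $1+C\delta_n^2/\xi_n+C\delta_n/\sqrt{\xi_n}$.

(ii) Start from the laws used for (14). Make the ignored feature an independent uniform sign $z$, and add $\sqrt{\xi_n}\,z$ to the response. Condition 1 still holds, the oracle risk becomes $\xi_n$, and every $R(w)$ increases by exactly $\xi_n$. The new sample can be simulated from the old one, so (14) applies to every rule. With probability at least $1/4$, the ratio is at least $1+c\delta_n^2/\xi_n\ge1+c/K$. ∎
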